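# Depth Thresholds for Transport Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport quasi-Monte Carlo (Liu, 2024) passes scrambled nets through layers, each made of a lower-triangular affine map and elementwise monotone maps. We ask how many layers are needed for the importance-weighted estimator to reproduce the estimator based on the exact triangular transport. The root mean square difference must be at most $\delta n^{-\beta}$ for all net sizes $n$ at once, with $\delta$ arbitrarily small. We use the Gaussian base transformation and do not limit the number of parameters in the elementwise maps. For targets on $\mathbb R^d$, $d\ge2$, with a smooth exact transport, and for smooth compactly supported integrands, the answer changes at $\beta=1$. For $\beta<1$, four layers suffice in every dimension and two do not. For $1<\beta<3/2$, $O(d^4)$ layers suffice, and $d-1$ are necessary for nets with quality parameter zero. If the difference is instead measured by the constant in the boundary growth condition, or by Hardy–Krause variation, the least sufficient depth is $2^{\Theta(d)}$. When the exact transport is bi-Lipschitz with polynomially growing derivatives, the four-layer result also covers integrands with exponentially growing derivatives, the Kullback–Leibler objective, and the effective sample size.

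## 1 Introduction

Randomized quasi-Monte Carlo (RQMC) integrates regular functions on the unit cube much more accurately than Monte Carlo. To use it for a distribution $p$ on $\mathbb R^d$, one needs a map that carries the points to $p$ without destroying that regularity. Feeding RQMC points into a generic normalizing flow gives gains that fade as the dimension increases (Andral, 2024).

Liu (2024) designed a flow for this purpose. Each of its $K$ layers applies a lower-triangular affine map and then transforms each coordinate through a mixture of Beta distribution functions. The resulting integrands satisfy the boundary growth condition of Owen (2006), so scrambled nets have root mean square error $O(n^{-1+\varepsilon})$. Related rates have since been obtained for self-normalized importance sampling (Du and He, 2025), flow matching (Zeng and Chen, 2026) and diffusion transports (Chen and Yu, 2026). Earlier, Basu and Owen (2016) studied which transformations preserve bounded variation. These analyses hold the map fixed, and their constants depend on it. They leave open whether a map of a given depth can fit the target closely while keeping the constant under control.

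The approximation theory of flows does not settle this question. Compositions of rotations and elementwise maps are weakly universal when the depth is unrestricted (Chen and Gopinath, 2000; Meng et al., 2020). With random rotations, the required depth grows with the dimension (Draxler et al., 2023). Criteria for universality in Sobolev norms and total variation are known, again without a bound on depth (Ishikawa et al., 2023; Álvarez-López et al., 2026). The closest bounded-depth result is that of Koehler et al. (2021): three affine coupling layers, each containing multivariate neural networks, are universal in Wasserstein distance. That distance controls neither importance weights nor RQMC error. To our knowledge, no depth bounds were known for RQMC accuracy.

Our first contribution is a construction. Four of Liu's layers, with the original Beta parametrization, reproduce the estimator of a smooth exact transport to within $\delta n^{-\beta}$ for all net sizes $n$. This holds for any $\delta>0$, any $\beta<1$ and any dimension. It applies to smooth compactly supported integrands, and to unbounded integrands under growth conditions.

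Our second contribution shows that the exponent cannot be pushed past one. For nets with quality parameter zero, we give a target for which every $\beta>1$ requires exactly $d-1$ layers, although four suffice for every $\beta<1$. Conversely, $O(d^4)$ layers suffice for all $\beta<3/2$, for smooth transports and smooth compactly supported integrands.

Our third contribution concerns the usual ways of bounding RQMC error. In the same setting, making the difference from the exact integrand small in the boundary growth constant, or in Hardy–Krause variation, takes between $2^d/(4d^2)$ and $O(d^34^d)$ layers. These criteria therefore demand exponentially more depth than the error they are used to bound.

Several ingredients come from earlier work. Staircase functions and shifted grids go back to Kolmogorov (1957), and storing many functions in separate windows of one activation to Maiorov and Pinkus (1999). Koehler et al. (2021) encode a coordinate as a cell label plus a small remainder, using a hierarchy of scales. Our lower bounds use the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989), and a derivative count in the manner of Hilbert (1902).

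Section 2 collects background, and Section 3 defines sufficient depth. Section 4 contains the results and proofs. Section 5 discusses their practical meaning and limitations.

## 2 Background

Write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density in any dimension, and $\Phi$ for the univariate distribution function. Smooth means $C^\infty$. For $v\subseteq1{:}d$, the operator $\partial^v$ differentiates once in each variable of $v$. We fix a smooth even function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Constants $c,C$ may change from line to line.

### 2.1 QMC and RQMC

Let $u_1,u_2,\dots$ be a scrambled $(t,d)$-sequence in base $b$ (Owen, 1995), and let $n$ range over $1,b,b^2,\dots$. For $h\in L^2(\gamma)$, let $e_n(h)$ be the standard deviation of $n^{-1}\sum_{i\le n}h(\Phi^{-1}(u_i))$. Define the seminorm

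$$[h]_\beta=\sup_n\, n^\beta e_n(h),\qquad \beta\ge0 .$$

We use four facts.

**(F1)** We have $e_n(h)\le\|h\|_{L^2(\gamma)}$, with equality if $n=1$ and $h$ has mean zero. Hence, if $h_k\to h$ in $L^2(\gamma)$ and $[h_k]_{\beta'}$ is bounded, then $[h_k-h]_\beta\to0$ for all $\beta<\beta'$.

**(F2)** Let $V_{\rm HK}(h)$ be the Hardy–Krause variation of $h\circ\Phi^{-1}$. The Koksma–Hlawka inequality gives $e_n(h)\le CV_{\rm HK}(h)\,n^{-1}\log^d(2n)$ (Niederreiter, 1992).

**(F3)** If $h$ is smooth and supported in $[-\rho,\rho]^d$, then $e_n(h)\le C_\rho\max_v\|\partial^vh\|_\infty\, n^{-3/2}\log^{(d-1)/2}(2n)$ (Owen, 2008).

**(F4)** The centered function $h\circ\Phi^{-1}$ has an orthogonal Haar decomposition $\sum_{v\ne\emptyset}\sum_{k\in\mathbb N_0^v}h_{v,k}$, where $h_{v,k}$ is constant on boxes of volume $b^{-|k|-|v|}$ and $|k|=\sum_jk_j$. Moreover, $e_n(h)^2=n^{-1}\sum_{v,k}\Gamma_{v,k}\|h_{v,k}\|_2^2$ with $\Gamma_{v,k}\ge0$. If $t=0$, then $\Gamma_{v,k}=1$ whenever $b^{|k|}\ge n$ (Owen, 1997, 2008).

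For $B>0$, the best constant in the boundary growth condition is

$$\|h\|_{{\rm gr},B}=\max_{v\subseteq1:d}\ \sup_{u\in(0,1)^d}|\partial^v(h\circ\Phi^{-1})(u)|\prod_{j=1}^d\min(u_j,1-u_j)^{B+\mathbf 1\{j\in v\}} .$$

### 2.2 Transport maps

We take $\Phi^{-1}$ as the base transformation and regard transport maps as acting on Gaussian inputs. A *layer* is a map $x\mapsto T(Lx+c)$. Here $L$ is lower triangular with positive diagonal, and $T$ applies a smooth increasing diffeomorphism $T_j$ of $\mathbb R$ to coordinate $j$. Let $\mathcal F_K$ be the set of compositions of $K$ layers.

A *Beta transformation* is a map $\Phi^{-1}\circ\Psi\circ\Phi$, where $\Psi$ is a finite mixture of Beta distribution functions with positive integer shape parameters. Liu's family $\mathcal B_K\subset\mathcal F_K$ consists of the maps in which every $T_j$ is a Beta transformation. Both families increase with $K$. Our upper bounds use $\mathcal B_K$, and our lower bounds hold for all of $\mathcal F_K$.

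For an increasing triangular map $\tau$, the importance sampling estimator of $\int fp$ is the RQMC average of

$$h_\tau^f(z)=\frac{(fp)(\tau(z))}{\varphi(z)}\prod_{j=1}^d\partial_j\tau_j(z).\tag{1}$$

The function $h^1_\tau$ is the importance weight. The training objective is ${\rm KL}(\tau_\#\gamma\,\|\,p)=-\int\log h_\tau^1\,d\gamma$, and the population effective sample size fraction is $1/\int(h^1_\tau)^2d\gamma$.

## 3 Sufficient depth for RQMC

**Condition A (Smooth target).** We have $p=R_\#\gamma$, where $R$ is a smooth diffeomorphism of $\mathbb R^d$, each $R_j$ depends only on $z_{1:j}$, and $\partial_jR_j>0$.

Thus $R$ is the Knothe–Rosenblatt map of $p$, and $h_R^f=f\circ R$. Since $h^f_\tau$ and $f\circ R$ have the same mean, $[h_\tau^f-f\circ R]_\beta\le\delta$ says that the two estimators differ by at most $\delta n^{-\beta}$ in root mean square, for every $n$.

**Definition.** Depth $K$ is *sufficient* for a seminorm $\mathcal N$ if the following holds. For every target satisfying Condition A, every finite set of functions $f\in C_c^\infty(\mathbb R^d)$ and every $\delta>0$, some $\tau\in\mathcal B_K$ satisfies $\mathcal N(h^f_\tau-f\circ R)\le\delta$ for all these $f$. The least sufficient depth is denoted by $K_d(\mathcal N)$.

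For unbounded integrands we use two further conditions.

**Condition B1 (Growth of the transport).** Condition A holds, $R$ is bi-Lipschitz, and every derivative of $R$ grows at most polynomially.

**Condition B2 (Growth of the integrand).** The function $f$ is smooth. Each of its derivatives, including $f$ itself, is bounded by $Ce^{C|x|}$, where $C$ may depend on the derivative.

**Example 3.1.** Condition B1 holds for every $R\in\mathcal B_K$, for any $K$. We use the standard estimates

$$|(\Phi^{-1})^{(k)}(u)|\le C_ku^{-k}\quad(u\le\tfrac12),\qquad|\Phi^{(k)}(z)|\le C_k|z|^k\Phi(z)\quad(z\le-1),\tag{2}$$

valid for $k\ge1$. In a Beta transformation $T$, the function $\Psi$ is a polynomial with $\Psi(u)\sim cu^a$ at zero. Mills' ratio gives $T'(z)\to\sqrt a$ as $z\to-\infty$, and (2) gives $T^{(k)}(z)=O(|z|^k)$. The other tail is symmetric.

**Remark 3.2 (Localization).** Given finitely many $f\in C_c^\infty$, choose $\rho$ with $R^{-1}({\rm supp}f)\subset(-\rho,\rho)^d$. If a diffeomorphism $\tau$ is uniformly close enough to $R$ on $[-\rho,\rho]^d$, then Brouwer's theorem shows that the image of this cube contains ${\rm supp}f$. So $h_\tau^f$ is supported in the cube.

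We may also assume that $R_j-z_j\in C_c^\infty(\mathbb R^j)$. Indeed, the isotopy $y\mapsto(1-s)y+sR_j(w,y)$, $0\le s\le1$, is the flow of a smooth field $X(s,w,y)$. Cut off this field outside a large compact set, and use its time-one map as the new $R_j$. This leaves $R$ unchanged on the cube, so $fp$ and $f\circ R$ are unchanged. The new map satisfies Condition B1.

## 4 Theoretical analysis

After two approximation lemmas, we treat the rates $\beta<1$. We then prove the two lower bounds that grow with dimension and the corresponding upper bounds. Theorem 4.10 collects the conclusions.

### 4.1 Two approximation lemmas

**Lemma 4.1 (Beta approximation).** Let $r\ge1$. Let $T$ be a smooth increasing diffeomorphism such that $T-{\rm id}$ is constant near each of $\pm\infty$. There are Beta transformations $T_k\to T$ in $C^r$ on compact sets such that $T_k-{\rm id}$ is bounded in $C^r(\mathbb R)$ and $T_k'\ge c>0$, uniformly in $k$.

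*Proof.* The maps ${\rm id}+\chi(\cdot/k)(T-{\rm id})$ have the stated convergence and bounds for large $k$. It therefore suffices to approximate, in $C^r(\mathbb R)$, a map $T$ that is the identity outside a compact set.

Then $\Psi=\Phi\circ T\circ\Phi^{-1}$ is the identity near 0 and 1. Its Bernstein polynomial $\Psi_S$ is the mixture of the ${\rm Beta}(i,S+1-i)$ distribution functions with weights $\Psi(i/S)-\Psi((i-1)/S)$. Also $\Psi_S\to\Psi$ in $C^{r+2}[0,1]$ (Lorentz, 1953). So $T_S=\Phi^{-1}\circ\Psi_S\circ\Phi$ converges to $T$ in $C^r$ on compact sets.

For large $S$ we have $\Psi_S'(0)=1$. On a fixed interval $[0,u_0]$ we can thus write $\Psi_S(u)=u+u^2g_S(u)$, with $g_S\to0$ in $C^r$. With $u=\Phi(z)$,

$$T_S(z)-z=\int_0^1u^2g_S(u)\,(\Phi^{-1})'\big(u+su^2g_S(u)\big)\,ds .$$

By (2), the $k$th derivative in $z$ is $o(1)|z|^k\Phi(z)$ for $k\le r$, uniformly in the left tail. The right tail is symmetric. ∎

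In particular, every map in $\mathcal F_K$ is a limit of maps in $\mathcal B_K$ in $C^r$ on compact sets.

For a function $g$ on $[-\rho,\rho]$, let $\|g\|_{BV}$ be its supremum norm plus its total variation. For $h$ on $\mathbb R^d$, define

$$\|h\|_\rho=\inf\Big\{\sum_\nu\prod_{j=1}^d\|g_{\nu j}\|_{BV}:\ h(z)=\sum_\nu\prod_{j=1}^dg_{\nu j}(z_j)\text{ a.e. on }[-\rho,\rho]^d\Big\},$$

allowing countable sums and complex factors. This norm is submultiplicative. Part (ii) below is a truncation argument of the kind used by Owen (2006) and Ouyang et al. (2023).

**Lemma 4.2.**

(i) Let $a=(a_1,\dots,a_r)$, where each $a_i$ is a real function of one coordinate with $\|a_i\|_{BV}\le\Lambda$, $\Lambda\ge1$. Take a box in $[-\Lambda,\Lambda]^r$ containing $a([-\rho,\rho]^d)$, and enlarge it by 1 on each side to get $\Omega$. Then, with $C=C(r,d)$,

$$\|H\circ a\|_\rho\le C\Lambda^{r+d+1}\|H\|_{C^{r+d+1}(\Omega)} .$$

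(ii) Let $0\le\beta<1$ and $0<\lambda<(1-\beta)/8$. Suppose $h_k\to h$ a.e. and $\|h_k\|_\rho\le Ce^{\lambda\rho^2}$ for all $k$ and all $\rho\ge1$. Then $[h_k-h]_\beta\to0$.

*Proof.* (i) Multiply $H$ by a cutoff that is supported in $\Omega$ and equals 1 on the smaller box. Expand the product in a Fourier series of period $4\Lambda$. The coefficient of index $\nu\in\mathbb Z^r$ is at most $C\Lambda^{r+d+1}\|H\|_{C^{r+d+1}}(1+|\nu|)^{-r-d-1}$. The corresponding exponential, composed with $a$, is a product of $d$ univariate functions of $BV$ norm at most $C(1+|\nu|)$. Sum over $\nu$.

(ii) We have $|h_k(z)|\le Ce^{|z|_\infty^2/8}$, so $h_k\to h$ in $L^2(\gamma)$ by dominated convergence. The part of $h_k$ outside $[-\rho,\rho]^d$ has $L^2$ norm at most $Ce^{-\rho^2/8}$. Apply (F1) to this part, and (F2) to each product in the representation of the remaining part. With $\rho^2=8\log(2n)$, this gives $e_n(h_k)\le Cn^{8\lambda-1}\log^d(2n)$ uniformly in $k$. Conclude by (F1). ∎

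### 4.2 Rates slower than $1/n$

**Theorem 4.3 (Four layers).** Suppose $p$ satisfies Condition B1, and finitely many functions $f$ satisfy Condition B2. For every $0\le\beta<1$ and $\delta>0$ there is $\tau\in\mathcal B_4$ such that

$${\rm KL}(\tau_\#\gamma\,\|\,p)\le\delta\qquad\text{and}\qquad[h_\tau^f-f\circ R]_\beta\le\delta\quad\text{for all these }f .$$

If $f=1$ is among them, the effective sample size fraction is at least $1/(1+\delta^2)$.

The first layer will label each coordinate by the cell containing it. The second uses the earlier labels as an address in a table of conditional quantile functions. The third rewrites the addresses so that the fourth can remove them linearly.

*Proof.* Fix $\kappa>0$ with $\lambda:=(d+1)\kappa<(1-\beta)/8$, and include $f=1$ among the integrands. We pass from $R$ to $\tau$ through $d+2$ successive approximations. In each one we verify that the integrands (1) converge a.e. and that, uniformly along the approximating sequence,

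$$\|h^f\|_\rho\le Ce^{\lambda\rho^2}\quad(\rho\ge1),\qquad|\log h^1(z)|\le C(1+|z|^2).\tag{3}$$

The constant may depend on choices made in earlier approximations. Lemma 4.2(ii) and dominated convergence then let us make each approximation cost at most $\delta/(d+2)$ in both criteria.

**Step 1: finitely many conditional maps.** Let $\ell=2\,{\rm Lip}(R)$. For a constant $\sigma\ge1$ and large integers $k$, define

$$\xi(s)=\chi(s/k)s+(1-\chi(s/k))\sigma s,\qquad\bar\zeta(y)=\int_0^y\chi(s/k^2)\,ds,\qquad\zeta=\lfloor k\bar\zeta\rfloor/k,$$

$$g_j(w,y)=\chi(y/k^3)R_j(w,y)+(1-\chi(y/k^3))\ell y .$$

Put $y_l=\xi(z_l)$ and

$$U_j(z)=g_j\big(\zeta(y_1),\dots,\zeta(y_{j-1}),y_j\big).$$

We have $\xi'\ge1$. If $|w|_\infty\le2k^2+2$ and $k$ is large, then $|R_j(w,y)|\le\ell|y|$ for $|y|\ge k^3$. The term of $\partial_yg_j$ containing $\chi'$ is therefore nonnegative, and $\partial_yg_j\ge\inf\partial_jR_j>0$. Clearly $h_U^f\to f\circ R$ pointwise as $k\to\infty$.

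Write $\zeta(y_l)=\bar\zeta(y_l)+a_l$. Then $a_l\in[-1,0]$, and its variation as a function of $z_l\in[-\rho,\rho]$ is $O(\rho)$ uniformly in $k$. Now regard $a\in[-2,2]^d$ as a free variable. We claim that, for a suitable $\sigma$,

$$|R^{-1}(U)|\ge|z|-C\quad\text{uniformly in }a\text{ and large }k.\tag{4}$$

The lower bound on $\partial_yg_j$ gives $|y_j|\le C(1+|U_j|+|y_{1:j-1}|)$. By induction, $|y|\le C_0(1+|R^{-1}(U)|)$, with $C_0\ge1$ independent of $\sigma$ and $k$. Take $\sigma=C_0\sqrt d$. If $|z|_\infty>2k$, then $|y|\ge C_0|z|$, and (4) follows. Otherwise $|y|_\infty\le2\sigma k\le k^2$, so $U=R(y)+O(1)$, and (4) follows from $|y|\ge|z|$.

Each derivative of $fp$ at $x$ is bounded by $Ce^{C|x|}\varphi(R^{-1}(x))$. Also $|U|\le C(1+|z|)$, and the derivatives of $U$ in $(z,a)$ grow polynomially, uniformly in $k$. By (4), each derivative of $h^f_U$ in $(z,a)$ is bounded by $Ce^{C|z|}$. Lemma 4.2(i) gives the first bound in (3). The second follows from $|\log p(x)|\le C(1+|x|^2)$ and the bounds on $\partial_jU_j$.

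Fix $k$. Divide $U$ and $R$ by $\ell\sigma$ and rescale $p$ and $f$ accordingly, which leaves the integrands unchanged. Now ${\rm Lip}(R)\le1$, so each derivative of $fp/\varphi$ is bounded by $Ce^{C|x|}$.

The finitely many jumps of $\zeta\circ\xi$, which we call *input cuts*, divide $\mathbb R$ into cells. We have $U_j(z)=g(z_j)$, where $g$ is determined by $j$ and the cells containing $z_1,\dots,z_{j-1}$. These $g$ form a finite family of increasing diffeomorphisms, each equal to the identity outside a compact set.

**Step 2: the network.** Define the *output cuts* to be all images of input cuts under members of this family. Let $s$ and $\tilde s$ be nondecreasing step functions from 0 to 1 that jump exactly at the input and output cuts, respectively. Define labels

$$i_j=s(z_j),\qquad o_j=\tilde s(U_j(z)).$$

We ignore the null set where a cut is hit. The preimage of an output cell under any $g$ lies in a single input cell. By induction, $o_{1:j}$ determines $i_{1:j}$, and the set of $z_{1:j}$ with given $o_{1:j}$ is a box.

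Define three addresses, all of them functions of $o_{1:j-1}$:

$$\alpha_j=\sum_{l<j}N^{j-l}i_l,\qquad\alpha_j'=\alpha_j+\sum_{l<j}M^{j-l}(\alpha_l+o_l),\qquad\alpha_j''=\sum_{l<j}P^{j-l}o_l .$$

Let $D=2+3/\kappa$. Choose $N$ so large that distinct tuples $i_{1:j-1}$ give values of $\alpha_j$ at least $D$ apart. Next choose $M$ so large that $\alpha'_j$ increases by at least $D$ whenever $o_{1:j-1}$ increases lexicographically. This is possible because two tuples that first differ in position $l$ have the same $\alpha_1,\dots,\alpha_l$. Finally choose $P$ so large that $\alpha''_j-\alpha'_j$ is also lexicographically increasing.

There is then a smooth map $\Sigma_j$ that equals $y+\alpha_j''-\alpha_j'$ within distance 2 of each address $\alpha'_j$, and for which $\Sigma_j-{\rm id}$ is nondecreasing and constant near $\pm\infty$.

Coordinate $j$ has two further parameters $\eta_j,\varepsilon_j>0$. Let $s_\eta,\tilde s_\eta$ be mollifications of $s,\tilde s$ by a nonnegative kernel supported in $[-\eta,\eta]$. Set

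$$E_j(y)=s_{\eta_j}(y)+\varepsilon_jy,\qquad\tilde E_j(y)=\tilde s_{\eta_j}(y)+\varepsilon_jy .$$

For small $\varepsilon_j$, each map $\tilde E_j\circ g\circ E_j^{-1}$ is the identity outside a compact subset of $(-1,2)$. For each address $\alpha_j$ and its associated $g$, put

$$\Theta_j(\alpha_j+y)=\alpha_j+(\tilde E_j\circ g\circ E_j^{-1})(y),\qquad-1\le y\le2,$$

and let $\Theta_j$ be the identity elsewhere. This is a smooth increasing diffeomorphism with $|\Theta_j-{\rm id}|\le3$. With $x_0^3=0$, the four layers are

$$\begin{aligned}x_j^1&=E_j(z_j),&x_j^2&=\Theta_j\Big(x_j^1+\sum_{l<j}N^{j-l}x_l^1\Big),\\x_j^3&=\Sigma_j\Big(x_j^2+\sum_{l<j}M^{j-l}x_l^2\Big),\qquad&x_j&=\tilde E_j^{-1}\big(x_j^3-Px_{j-1}^3\big).\end{aligned}\tag{5}$$

Call $(x^1_l,x^2_l,x^3_l,x_l)=(i_l,\ \alpha_l+o_l,\ \alpha''_l+o_l,\ U_l(z))$ the *ideal values* of coordinate $l$. Suppose all coordinates $l<j$ have their ideal values. Then the three offsets in (5) are $\alpha_j$, $\alpha_j'-\alpha_j$ and $-\alpha_j''$. Write $x_j=G(z_j)$ for the resulting output. For $|z_j|\le1/\varepsilon_j$, substitution gives

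$$x_j^2=\alpha_j+\tilde E_j(g(z_j)),\qquad x_j^3=\alpha_j''+\tilde E_j(g(z_j)),\qquad G(z_j)=g(z_j).\tag{6}$$

We claim that if $\varepsilon_j$ is small enough in terms of $\eta_j$, then for $|y|\ge1/\varepsilon_j$,

$$(1-\kappa)|y|\le|G(y)|\le C|y|,\qquad y^{-2}\le G'(y)\le y^2,\qquad|G''(y)|\le|y|^3,\tag{7}$$

with $C$ independent of $\eta_j$ and $\varepsilon_j$.

In this range, $E_j$ and $\tilde E_j^{-1}$ are evaluated on their affine tails. The map $\Theta_j$ acts as the identity unless $\varepsilon_j|y|\ge D-2$, and it moves points by at most 3. Since $\Sigma_j-{\rm id}$ is nondecreasing, $\Sigma_j$ does not decrease the distance from the address. Hence $|G(y)|\ge(1-3/(D-2))|y|=(1-\kappa)|y|$. Also $|G(y)|\le|y|+C/\varepsilon_j$.

Finally, $G'=\Sigma_j'\Theta_j'$ and $G''=\varepsilon_j(\Sigma_j''\Theta_j'^2+\Sigma_j'\Theta_j'')$. For fixed $\eta_j$ we have $c\varepsilon_j\le\Theta_j'\le C/\varepsilon_j$ and $|\Theta_j''|\le C\varepsilon_j^{-3}$. Decreasing $\varepsilon_j$ absorbs these constants and proves (7).

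**Step 3: choosing the parameters.** Let $U^{(j)}$ be the map obtained by giving coordinates $1,\dots,j$ their ideal values and computing the others by (5). Then $U^{(d)}=U$ and $U^{(0)}\in\mathcal F_4$.

We choose parameters in the order $j=d,d-1,\dots,1$. With those of the later coordinates fixed, let $\eta_j\to0$, and let $\varepsilon_j\to0$ fast enough for (7). By (6), the four values of coordinate $j$ tend to their ideal values a.e. Thus $h^f_{U^{(j-1)}}\to h^f_{U^{(j)}}$ a.e.

To verify (3), fix one of the finitely many values of $o_{1:j-1}$. The indicator of the corresponding box has bounded norm $\|\cdot\|_\rho$. On that box,

$$h^f_{U^{(j-1)}}=\frac{\varphi(G(z_j))G'(z_j)}{\varphi(z_j)}\cdot H,\qquad H=\frac{fp}{\varphi}(x)\prod_{l\ne j}\frac{\varphi(x_l)\,\partial_lx_l}{\varphi(z_l)} .$$

By (6) and (7), the first factor has $BV$ norm at most $C\rho^Ce^{\kappa\rho^2}$ on $[-\rho,\rho]$.

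The factor $H$ is a smooth function of $(z_l)_{l\ne j}$ and $(x_j^1,x_j^2,x_j^3,x_j)$, and this function does not depend on $\eta_j$ or $\varepsilon_j$. The last four arguments are monotone in $z_j$. The box $\Omega$ in Lemma 4.2(i) can be chosen so that

$$|z_l|\le\rho+1,\qquad|x_j|\le C\rho,\qquad|x_j^1|,|x_j^2|,|x_j^3|\le C+\varepsilon_j\rho .$$

The functions $\Theta_l-{\rm id}$, $\Sigma_l-{\rm id}$, $E_l-\varepsilon_l\,{\rm id}$ and $\tilde E_l-\varepsilon_l\,{\rm id}$ are bounded independently of all the parameters $\eta,\varepsilon$. Induction in (5) therefore gives a constant $C_1\ge1$, independent of these parameters, such that on $\Omega$

$$\varepsilon_l|x_l-z_l|\le C_1\Big(1+\rho\sum_{j\le l'<l}\varepsilon_{l'}\Big),\qquad l>j .$$

Throughout our choices we require $\varepsilon_{l-1}\le\kappa\varepsilon_l/(dC_1)$. Then

$$|x_l-z_l|\le C_1/\varepsilon_l+\kappa\rho,\qquad l>j,\tag{8}$$

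where $\varepsilon_l$ is already fixed. For $l<j$, the difference $x_l-z_l$ is bounded.

For $l\neq j$, each derivative of positive order of $x_l$ in the arguments of $H$ is bounded, because the maps involved are fixed. Moreover, $\varphi(x_l)/\varphi(z_l)\le e^{|z_l||x_l-z_l|}$. So each derivative of $H$ is at most $Ce^{C\rho+(d-1)\kappa\rho^2}$ on $\Omega$. Lemma 4.2(i) now gives the first bound in (3). The second follows from $|x|\le C(1+|z|)$, the bounds on $G'$, and the fact that the other diagonal derivatives are bounded above and away from zero.

**Step 4: Beta transformations.** Undo the rescaling in the last layer of $U^{(0)}$. Every elementwise map is linear plus a function that is constant near $\pm\infty$. Move its slope into the matrix of the same layer, and apply Lemma 4.1 with $r=2d+2$.

The resulting maps in $\mathcal B_4$ converge to the network in $C^r$ on compact sets and stay at uniformly bounded distance from it. Their derivatives of orders $1,\dots,r$ are uniformly bounded, and their diagonal derivatives are uniformly bounded away from zero. In the rescaled coordinates they satisfy $|x_l-z_l|\le C+\kappa|z|_\infty$. For $l>1$ this follows from (8), and for $l=1$ it holds because $\varepsilon_1$ is now fixed. The estimates of Step 3, with Lemma 4.2(i) applied to $a=z$, give (3) once more. ∎

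**Theorem 4.4 (Two layers are not sufficient).** For $d\ge2$ and $\beta\ge0$, we have $K_d([\cdot]_\beta)\ge3$.

*Proof.* Choose a smooth $s:\mathbb R\to[-1,1]$ with $s(w)={\rm sign}(w)$ for $|w|\ge1$, and put

$$Q(w,x)=x+\tfrac12s(w)\cos(\pi x/2).$$

Let $R_2(w,\cdot)$ be the inverse of $Q(w,\cdot)$, and let $R_j=z_j$ for $j\ne2$.

Suppose two layers are sufficient. Apply the definition with $\delta=1/k$ to $f_k(x)=\prod_j\chi(x_j/k)$ and $x_2f_k(x)$. Since $h_\tau^{x_2f}=\tau_2h^f_\tau$, (F1) yields maps $\tau^{(k)}\in\mathcal F_2$ with $\tau_2^{(k)}\to R_2$ in measure. Along a subsequence the convergence holds a.e. By monotonicity, the inverses $Q_k(w,\cdot)$ of $\tau_2^{(k)}(w,\cdot)$ converge pointwise to $Q(w,\cdot)$ for a.e. $w$.

A two-layer map has $\tau_2^{(k)}(w,y)=C_k(B_k(w)+A_k(c_kw+y))$, with $A_k$ and $C_k$ strictly increasing. The increment of $A_k$ over the interval

$$I_k(w;x,x')=c_kw+[Q_k(w,x),Q_k(w,x')]$$

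is therefore $D_k(x,x')=C_k^{-1}(x')-C_k^{-1}(x)$, which does not depend on $w$. After passing to a subsequence, either $c_k\to0$ or $1/c_k$ is bounded.

In the first case, $I_k(w;-2,0)$ tends to $[-5/2,1/2]$ for a.e. $w>1$ and to $[-3/2,-1/2]$ for a.e. $w<-1$. Strictly nested intervals cannot have equal increments, so this is impossible.

In the second case, put $w'=w-1/c_k$. For large $k$, convergence in measure lets us choose $w,w'>1$ at both of which $|Q_k-Q|<1/10$ for $x=-1,0,1$. Relative to $c_kw$, the interval $I_k(w';0,1)$ is then close to $[-1/2,0]$, and $I_k(w;-1,0)$ is close to $[-1,1/2]$. Hence $D_k(0,1)<D_k(-1,0)$. Choosing instead $w,w'<-1$ gives intervals close to $[-3/2,0]$ and $[-1,-1/2]$, and hence the opposite inequality. ∎

### 4.3 Lower bounds that grow with dimension

**Theorem 4.5 (Rates faster than $1/n$).** Let $t=0$ and $d\ge3$. There are a map $R\in\mathcal F_{d-1}$ satisfying Condition B1 and functions $f_1,f_2\in C_c^\infty$ such that, for $p=R_\#\gamma$ and every $\beta>1$,

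$$\inf_{\tau\in\mathcal F_{d-2}}\ \max_{i=1,2}\ [h_\tau^{f_i}-f_i\circ R]_\beta>0 .$$

Moreover, if $h_\tau^{f_i}\to f_i\circ R$ in $L^2(\gamma)$ for $i=1,2$ along a sequence in $\mathcal F_{d-2}$, then $\max_i[h^{f_i}_\tau]_\beta\to\infty$.

*Proof.* Apply (F4) with $n=b^{|k|}$ to get

$$\|h_{v,k}\|_\infty\le b^{(|k|+d)/2}\|h_{v,k}\|_2\le b^{d/2}\,b^{(1-\beta)|k|}\,[h]_\beta .$$

These bounds are summable because $\beta>1$. Every continuous $h$ of mean zero thus satisfies

$$\sup|h|\le C[h]_\beta.\tag{9}$$

Write $z=(w,y)$ with $w\in\mathbb R^{d-1}$. Fix a nonzero $\psi\in C_c^\infty(-1,1)$ with $\psi'>-1$. The map $R$ leaves $w$ unchanged. For $l\le d-2$, its $l$th layer adds $w_l-w_{l-1}$ to the last coordinate, where $w_0=0$, and then applies ${\rm id}+\psi(\cdot-5l)$. Its last layer adds $w_{d-1}-w_{d-2}$. For $|w|=1$ the bumps have disjoint supports, so

$$R_d(w,y)=y+w_{d-1}+\sum_{l=1}^{d-2}\psi(y+w_l-5l).$$

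The restriction of $R_d(w,\cdot)$ to $[0,5d]$ determines $w$. By compactness,

$$\min_{|w|=1}\ \max_{0\le y\le5d}|R_d(w,y)-R_d(-w,y)|>0.\tag{10}$$

Let $Z=\{|w|=1\}\times[0,5d]$. Take $f_1=1$ on $R(Z)$ and $f_2=x_df_1$. If the infimum in the theorem were zero, then (9) and the identity $h_\tau^{f_2}=\tau_dh_\tau^{f_1}$ would give maps in $\mathcal F_{d-2}$ with $\tau_d\to R_d$ uniformly on $Z$.

However, $\tau_d(w,\cdot)$ depends on $w$ only through the offsets added to the last coordinate, one for each layer. These form a continuous map from the unit sphere of $\mathbb R^{d-1}$ to $\mathbb R^{d-2}$. The Borsuk–Ulam theorem gives a unit vector $w$ with $\tau_d(w,\cdot)=\tau_d(-w,\cdot)$. This contradicts (10).

For the last assertion, a subsequence with bounded seminorms would converge in $[\cdot]_{\beta'}$ for $1<\beta'<\beta$, by (F1). We have just excluded this. ∎

**Theorem 4.6 (Growth constant and variation).** Let $d\ge2$, and let $\mathcal N$ be $V_{\rm HK}$ or $\|\cdot\|_{{\rm gr},B}$ for some $B>0$. There are a map $R\in\mathcal F_{2^{d-1}}$ satisfying Condition B1 and functions $f_1,f_2\in C_c^\infty$ such that, for $p=R_\#\gamma$ and all $K<2^d/(4d^2)$,

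$$\inf_{\tau\in\mathcal F_K}\ \max_{i=1,2}\ \mathcal N(h_\tau^{f_i}-f_i\circ R)>0 .$$

*Proof.* It suffices to treat the largest such $K$. Consider the vector

$$J\tau(z)=\big(\partial^{v\cup\{d\}}\tau_d(z)\big)_{v\subseteq1:(d-1)}\in\mathbb R^{2^{d-1}} .$$

By the chain rule, it is a fixed polynomial function of the matrix entries and of the first $d$ derivatives of each elementwise map at the point where that map is evaluated. There are at most $2Kd^2<2^{d-1}$ such numbers. The coordinates of $J\tau$ are therefore algebraically dependent. So some nonzero polynomial $\Pi$ satisfies $\Pi(J\tau(z))=0$ for all $\tau\in\mathcal F_K$ and all $z$.

For $v\subseteq1{:}(d-1)$, let $\psi_v(s)=\chi(s)s^{|v|+1}/(|v|+1)!$. For small coefficients $a_v$, let $R$ be the composition of the maps

$$z_d\mapsto z_d+a_v\,\psi_v\Big(z_d+\sum_{l\in v}z_l\Big),$$

with $v=\emptyset$ applied last. Merging adjacent linear maps shows that $R\in\mathcal F_{2^{d-1}}$. The Jacobian of $a\mapsto JR(0)$ at $a=0$ is the identity. We can therefore choose $a$ so that $\Pi(JR(z))\ne0$ near $z=0$.

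Take $f_1=1$ near $R(0)$ and $f_2=x_df_1$, and suppose the infimum is zero. For smooth functions compactly supported in the open unit cube, the Hardy–Krause variation is $\|\partial^{1:d}\cdot\|_{L^1}$, which dominates every $\|\partial^v\cdot\|_{L^1}$. For either choice of $\mathcal N$, there is thus a sequence along which every $\partial^vh_\tau^{f_i}$ converges a.e. to $\partial^v(f_i\circ R)$. The quotient rule, applied to $\tau_d=h_\tau^{f_2}/h_\tau^{f_1}$, gives $J\tau(z)\to JR(z)$ for a.e. $z$ near 0. Then $\Pi(JR(z))=0$, a contradiction. ∎

### 4.4 Upper bounds for the stronger criteria

Localize as in Remark 3.2. We transform the coordinates in the order $j=d,\dots,1$, so that the earlier coordinates still hold their input values when coordinate $j$ is treated. Coordinate 1 takes one layer.

For $j\ge2$, write $m=j-1$, $w=z_{1:m}\in V=[-\rho,\rho]^m$ and $y=z_j$. Let $\mathsf S_a(y)=y+a$, and denote composition by juxtaposition. Unless stated otherwise, limits are taken in every $C^r$ on compact subsets of $V\times\mathbb R$.

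For large $D$, the diffeomorphism $\phi_w=\mathsf S_D\,R_j(w,\cdot)^{-1}\,\mathsf S_{-D}$ is the identity on $[-\rho,\rho]$. Hence

$$R_j(w,y)=\mathsf S_{-D}\,\phi_w^{-1}\,\mathsf S_D\,\phi_w(y),\qquad|y|\le\rho.\tag{11}$$

A *word of length $N$* is a family of the form

$$A_N\,\mathsf S_{c_Nw_{l_N}}\,A_{N-1}\cdots A_1\,\mathsf S_{c_1w_{l_1}}\,A_0,$$

with real numbers $c_k$ and fixed smooth increasing diffeomorphisms $A_k$.

For $\psi\in C_c^\infty(\mathbb R)$ and large $\Lambda$, the map $\theta_\Lambda(y)=y+\psi(y/\Lambda)$ is a diffeomorphism. For smooth $F$,

$$\mathsf S_{-\Lambda F(w)}\,\theta_\Lambda\,\mathsf S_{\Lambda F(w)}(y)=y+\psi(F(w)+y/\Lambda)\ \longrightarrow\ \mathsf S_{\psi(F(w))}(y)\qquad(\Lambda\to\infty).\tag{12}$$

Since $V$ is compact, the support assumption on $\psi$ is no restriction. If $X$ is a smooth field with $0<c\le X\le C$, its flow is $\exp(sX)=A^{-1}\mathsf S_sA$, where $A'=1/X$. Consequently,

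$$\exp\big(\psi(\xi\cdot w)X\big)\ \text{ is a limit of words of length }2m\qquad(\xi\in\mathbb R^m).\tag{13}$$

We next describe how to join words defined on small cubes. Let $\Delta>0$ and $a=1/(6m+6)$. For $0\le i\le m$, let $\mathcal Q_i$ consist of the pairwise disjoint cubes

$$\Delta\Big(\nu+\tfrac{i}{m+1}\mathbf 1+[a,1-a]^m\Big),\qquad\nu\in\mathbb Z^m .$$

Choose a smooth 1-periodic $\vartheta\ge0$ that equals 1 within distance $2a$ of $\mathbb Z$ and vanishes at distance at least $3a$. Set

$$\pi_i(w)=\chi\Big(2\sum_{l=1}^m\vartheta\big(\tfrac{w_l}{\Delta}-\tfrac i{m+1}\big)\Big),\qquad\omega_i=\frac{\pi_i}{\pi_0+\dots+\pi_m}.$$

Each coordinate contributes to the inner sum for at most one $i$, so at every point some $\pi_i$ equals 1. The $\omega_i$ thus form a smooth partition of unity. Each $\omega_i$ is supported in the interiors of the cubes of $\mathcal Q_i$, and its derivatives of order $k$ are $O(\Delta^{-k})$.

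**Lemma 4.7 (Joining local words).** Let $\bar s:\mathbb R\to\mathbb R$ be smooth, acting on $w$ elementwise. For each cube $Q$ meeting $V$, let $\phi^Q$ be a word of length at most $N$, where $N\ge1$. Define

$$F_{i,w}=\big(\phi^Q_{\bar s(w)}\big)^{-1}\,\mathsf S_{D\omega_i(w)}\,\phi^Q_{\bar s(w)}\qquad(w\in Q\in\mathcal Q_i),$$

and let $F_{i,w}$ be the identity for other $w$. Then $y\mapsto F_{m,w}\cdots F_{0,w}(y)$ is a limit of maps with $O(m^2N)$ layers that leave the other coordinates unchanged. The implied constant is absolute.

*Proof.* Two layers can add $\sum_l\psi_l(w_l)$ to $y$, for any $\psi_l\in C_c^\infty(\mathbb R)$. Take $C>\max_l\|\psi_l'\|_\infty$. The first layer subtracts $C\sum_lw_l$ from $y$ and replaces each $w_l$ by $w_l+\psi_l(w_l)/C$. The second adds $C$ times the sum of the new values to $y$ and restores each $w_l$.

By (12), applying a univariate function to the quantity being added turns a cost of $k$ layers into $2k+1$, in the limit. Costs add under sums. With $Z=\sum_i\pi_i$, we have $4\omega_i=(\pi_i+1/Z)^2-(\pi_i-1/Z)^2$. So $\mathsf S_{D\omega_i(w)}$ is a limit of maps with $O(m)$ layers.

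Next we give all the words a common pattern of shifts. Dilation by $\lambda$ between $\mathsf S_{w_l}$ and $\mathsf S_{-w_l}$ produces $\lambda y+(\lambda-1)w_l$. Taking $\lambda\in\{1/2,1,2\}$ and composing with positive dilations yields $\mathsf S_{cw_l}$ for any real $c$, including zero. Every word can therefore be rewritten with the shifts $w_1,-w_1,\dots,w_m,-w_m$, repeated $N$ times. Only the intervening diffeomorphisms depend on $Q$.

Fix $i$ and one position in this pattern, with diffeomorphisms $A^Q$. The cubes of $\mathcal Q_i$ form a product grid with gaps. So there is a function $\alpha(w)=\sum_l\psi_l(w_l)$ that takes constant values $\alpha_Q$, as far apart as we wish, on the finitely many relevant cubes. Given $Y$, we can then choose an increasing diffeomorphism $\Theta$ with $\Theta(\alpha_Q+y)=\alpha_Q+A^Q(y)$ for $|y|\le Y$. The five-layer map $\mathsf S_{-\alpha(w)}\Theta\,\mathsf S_{\alpha(w)}$ equals $A^Q$ on $Q\times[-Y,Y]$.

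Doing this at every position gives a map $G_w$ with $O(mN)$ layers, whose inverse has the same cost. For $w\in Q$, it agrees with $\phi^Q_{\bar s(w)}$ on an arbitrarily large prescribed interval. Therefore $G_w^{-1}\mathsf S_{D\omega_i(w)}G_w=F_{i,w}$ on any prescribed compact set. Between the cubes both sides are the identity, because $\omega_i=0$ there. Compose over $i$. ∎

**Theorem 4.8 (Polynomial depth).** For $0\le\beta<3/2$, we have $K_d([\cdot]_\beta)\le Cd^4$, with $C$ an absolute constant.

*Proof.* The family $\phi_w$ in (11) is the time-one map of a smooth compactly supported field $X(s,w,y)$. Truncating a Fourier series in $w$ approximates this field, with its derivatives, by finite sums of terms $\psi(\xi\cdot w)X_0(s,y)$. By writing $X_0=(X_0+C)-C$, we may assume each $X_0$ is bounded below by a positive constant.

Freeze time on short intervals and apply the flows of the terms in turn. This is the Lie–Trotter splitting scheme. It converges in $C^r$ on compact sets, as one sees by applying its usual convergence to the variational equations. By (13), $\phi$ is a limit of words. By (F3), we may replace $\phi$ in (11) by a word of some length $N$, for each $j$, at arbitrarily small cost in $[\cdot]_\beta$.

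We now modify this word so that it is locally short. Choose smooth nondecreasing functions $s_1,\dots,s_N$ with

$$s_k(0)=0,\qquad s_k(y+\eta)=s_k(y)+\eta,\qquad s_k'\le2N,$$

whose derivatives have pairwise disjoint supports. In the $k$th shift replace $w_{l_k}$ by $s_k(w_{l_k})$, and call the resulting family $\tilde\phi$.

When $\tilde\phi$ is used in (11), the component $\tau_j$ and its derivative $\partial_j\tau_j$ are fixed smooth functions of $z_j$ and the values $s_k(z_l)$, $l<j$. The derivatives $\partial^vh_\tau^f$ involve at most first derivatives of the $s_k$, so they remain bounded as $\eta\to0$. The integrands converge uniformly, since $s_k\to{\rm id}$. By (F3) and (F1), they converge in $[\cdot]_\beta$. Fix a small $\eta$.

Choose $\Delta$ smaller than the distances between the supports of the $s_k'$, and put $\bar s=\sum_ks_k$. On each side of a cube $Q$, at most one $s_k$ is nonconstant, and that one differs from $\bar s$ by a constant. So at most $m$ shifts of $\tilde\phi$ are nonconstant on $Q$. Merging the constant factors gives $\tilde\phi_w=\phi^Q_{\bar s(w)}$ on $Q$, for a word $\phi^Q$ of length at most $m$.

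Since $\sum_i\omega_i=1$, the product in Lemma 4.7 is exactly $\tilde\phi_w^{-1}\mathsf S_D\tilde\phi_w$. It is therefore a limit of maps with $O(m^3)$ layers. Summing over coordinates gives $O(d^4)$ layers. Lemma 4.1 and (F3) complete the proof. ∎

**Theorem 4.9 (Exponential depth).** If $\mathcal N$ is $V_{\rm HK}$ or $\|\cdot\|_{{\rm gr},B}$, then $K_d(\mathcal N)\le Cd^34^d$, with $C$ an absolute constant.

*Proof.* The integrands are supported in a fixed cube, so it suffices to make all $\partial^vh_\tau^f$ converge uniformly. By (1), it is enough to approximate each $R_j$ together with its derivatives of order at most $m$ in $w$ and at most 2 in $y$.

Powers of linear forms span the homogeneous polynomials of each degree. Choose such powers $P_1,\dots,P_J$ forming a basis of the polynomials in $w$ of degree at most $m$ that vanish at zero. Then $J=\binom{2m}m-1<4^m$. For a cube $Q$ with center $w_Q$, put

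$$\phi^Q_w=\phi_{w_Q}\prod_{k=1}^J\Big[\exp\big(P_k(w-w_Q)(X_k+C_k)\big)\,\mathsf S_{-C_kP_k(w-w_Q)}\Big],\qquad C_k=1+\|X_k\|_\infty .$$

In the Taylor expansion of the product at $w_Q$, the part of degree $r$ is $\sum_{\deg P_k=r}P_kX_k$, plus terms determined by the fields of lower degree. We can therefore choose the fields $X_k(y)$ recursively so that the product matches $\phi_{w_Q}^{-1}\phi_w$ through degree $m$. Since $\phi-{\rm id}$ is smooth and compactly supported, each derivative of each $X_k$ is bounded uniformly in $Q$.

Form the maps $F_{i,w}$ with $\bar s={\rm id}$. For $w\in Q$ and $0\le s\le1$, the function

$$(\phi^Q_w)^{-1}\mathsf S_{Ds}\,\phi^Q_w(y)-\phi_w^{-1}\mathsf S_{Ds}\,\phi_w(y)$$

has uniformly bounded derivatives in $(w,y,s)$, and its Taylor polynomial of degree $m$ in $w$ at $w_Q$ is zero. Substitute $s=\omega_i(w)$. A derivative of order $r\le m$ in $w$, and of any fixed order in $y$, is then $O(\Delta^{m+1-r})$.

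It follows that $F_{m,w}\cdots F_{0,w}$ tends to $\phi_w^{-1}\mathsf S_D\phi_w$, with all the required derivatives, as $\Delta\to0$. For fixed $\Delta$, (13) shows that each $\phi^Q$ is a limit of words of length $4mJ$. Lemma 4.7 gives $O(m^34^m)$ layers. Sum over coordinates and apply Lemma 4.1. ∎

### 4.5 The three regimes

**Theorem 4.10.** Let $d\ge2$. With sufficient depth defined as in Section 3 and $C$ an absolute constant, the following hold.

1. For $0\le\beta<1$, we have $3\le K_d([\cdot]_\beta)\le4$.
2. For $1<\beta<3/2$, we have $K_d([\cdot]_\beta)\le Cd^4$. If $t=0$, then also $K_d([\cdot]_\beta)\ge d-1$.
3. If $\mathcal N$ is $V_{\rm HK}$ or $\|\cdot\|_{{\rm gr},B}$ with $B>0$, then $2^d/(4d^2)\le K_d(\mathcal N)\le Cd^34^d$.

*Proof.* Part 1 follows from Remark 3.2 and Theorems 4.3 and 4.4. Part 2 follows from Theorems 4.5 and 4.8, with Theorem 4.4 covering the lower bound for $d=2$. Part 3 follows from Theorems 4.6 and 4.9. ∎

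## 5 Practical considerations

Liu (2024) suggests two ways to improve a poor fit: adding layers and adding Beta components. Under Conditions B1 and B2, the second is enough once there are four layers. This holds for the training objective, the effective sample size, and every RQMC rate slower than $1/n$. By Example 3.1, it applies to every distribution that Liu's family can generate at any depth.

For faster rates, the two remedies are not interchangeable. Consider the target of Theorem 4.5 with $d\ge6$ and $t=0$. Four-layer maps drive the effective sample size fraction to one, and their integrands converge to the exact ones. Yet the larger of their two error constants at any rate $n^{-\beta}$, $1<\beta<3/2$, diverges, although both constants are finite for the exact map. The obstruction concerns constants that are uniform in $n$. By (F3), any single smooth map still has asymptotic error $O(n^{-3/2+\varepsilon})$ on these compactly supported integrands.

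Our upper bounds are existence results. They use large coefficients and many Beta components, and we bound neither. We also do not show that training finds these maps. Three questions remain open: whether three layers suffice for $\beta<1$, whether bounded depth suffices at $\beta=1$, and which power of $d$ is correct for $1<\beta<3/2$.
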